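# A finite-sample calibration of the kernel conditional quantile predictor under random left-truncation and dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the next response can be predicted with a guaranteed probability from left-truncated data when the truncation law is unknown. We add the point to be predicted to the sample, with truncation time $-\infty$, and recompute the Lynden-Bell weights. For exchangeable data, every resulting quantile level is exact at every sample size. For a stationary sequence of $N$ terms, the error is at most $44\tau\{1+\log(N+1)\}/(N+1)+2\beta(\tau+1)$ for each $\tau\geq1$, however few terms escape truncation. For every stationary ergodic sequence, the error tends to zero uniformly in the truncation law.

**Keywords and phrases:** Conformal prediction · Kernel estimator · Lynden-Bell estimator · Mixing · Quantile function · Truncated data.

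**Mathematics Subject classification** · 62G15 · 62N01 · 62M20.

## 1. Introduction

Let $\mathcal Z_j=(\mathcal X_j,\mathcal Y_j)$, $j\ge1$, be random vectors in $\mathbb R^d\times\mathbb R$, and let $\mathcal T_j$, $j\geq 1$, be real random variables. In the random left-truncation (RLT) model, the $j$th triplet is recorded only when $\mathcal Y_j\ge\mathcal T_j$. The first $N$ triplets thus leave a sample $(X_i,Y_i,T_i)$, $1\le i\le n$. Neither $N$ nor the distribution functions (df) $F$ and $G$ of $\mathcal Y_j$ and $\mathcal T_j$ are known. We wish to predict $\mathcal Y_{N+1}$ from this sample and $\mathcal X_{N+1}$.

Lemdani *et al.* [9] estimated conditional quantiles by a kernel method weighted with the Lynden-Bell [10] estimator of $G$. Ould-Saïd, Yahia and Necir [13] gave the uniform rate $\max\{\sqrt{\log n/(nh)},h^2\}$ for this estimator under strong mixing, and proposed it as a predictor. Their result assumes smoothness and that $G(\mathcal Y_j)$ is bounded away from zero. Like more recent inference for truncated data (see Morenz *et al.* [11]), it is asymptotic. It leaves open the probability with which a prediction from a given sample size is correct.

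For complete exchangeable data, conformal prediction answers this question exactly (Vovk *et al.* [16]). Tibshirani *et al.* [14] extended it to biased samples with a *known* bias function, and Hore and Barber [7] to kernel weights. When the bias is estimated, the general guarantee loses the estimation error (Lei and Candès [8]; see Candès *et al.* [3] for censored data). For complete dependent data, Barber and Pananjady [1] bounded the loss of coverage by $\tau/(N+1)+2\beta(\tau+1)$, improving on Oliveira *et al.* [12]. Zhai *et al.* [18] work with functional dependence instead.

In the RLT model the bias function is $G$. It is unknown and may vanish on part of the support of $F$, in which case $F$ is not even identifiable (Woodroofe [17]). Tsai [15] and Efron and Petrosian [6] tested independence by using the fact that all admissible pairings of responses with truncation times are equally likely. Diaconis *et al.* [5] discuss the counting of these pairings. A product-limit predictive law with one extra individual at risk appears, for censored data and on Bayesian grounds, in Berliner and Hill [2]. We know of no finite-sample prediction guarantee under RLT, even for independent and identically distributed (iid) data.

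Our aim is to show that ignorance of $G$ costs no coverage for exchangeable data, and at most a logarithmic factor over the complete-data bound for dependent data. Dependence is measured as follows.

**Definition 1.1** *For $\tau\ge1$, $\beta(\tau)$ is the supremum over $k$ of the total variation distance between the joint law of $(\mathcal Z_j)_{j\le k}$ and $(\mathcal Z_j)_{j\ge k+\tau}$ and the product of their laws. The sequence is $\beta$-mixing if $\beta(\tau)\to0$.*

For stationary sequences, $\beta$-mixing implies strong mixing, which implies ergodicity.

Section 2 defines the estimator and Section 3 states the results. Section 4 applies them to kernel prediction. All proofs are in Section 5.

## 2. Definition of the estimator

Let $K$ be a bounded probability density on $\mathbb R^d$ and let $h>0$. Put
$$nC_n(u)=\#\{i:T_i\le u\le Y_i\},\qquad G_n(u)=\prod_{i:\,T_i>u}\Big(1-\frac1{nC_n(T_i)}\Big).$$
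Without its smoothing in $y$, the conditional df estimator of [9, 13] is
$$F_n(y|x)=\frac{\sum_{i=1}^nG_n(Y_i)^{-1}K\{(x-X_i)/h\}\mathbf 1_{\{Y_i\le y\}}}{\sum_{i=1}^nG_n(Y_i)^{-1}K\{(x-X_i)/h\}}.\tag{1}$$

Write $Z_i=(X_i,Y_i)$. Given a trial value $z$ of $\mathcal Z_{N+1}$, enlarge the sample by $Z_0=z$, $T_0=-\infty$. Let $T_{(1)}\le\dots\le T_{(n)}$ be the finite truncation times, and define
$$\rho_l=l+1-\#\{0\le i\le n:Y_i<T_{(l)}\},\qquad w(u)=\prod_{l:\,T_{(l)}\le u}\Big(1-\frac1{\rho_l}\Big),\qquad W_i=w(Y_i).\tag{2}$$
By Lemma 5.1 below, $W_0,\dots,W_n$ are probability weights. If the $T_i$ are distinct and no $\rho_l$ equals 1, they are the normalized weights $1/G_n(Y_i)$ of the enlarged sample.

Fix a measurable real score $s(z)$ and a measurable weight $\kappa(z)\in[0,1]$. Let $U$ be uniform on $(0,1)$ and independent of everything else, and put $\chi(a,b)=\mathbf 1_{\{a<b\}}+U\mathbf 1_{\{a=b\}}$. With $0/0=0$, our estimator is
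$$\Pi(z)=\frac{\sum_{i=0}^nW_i\,\kappa(Z_i)\,\chi(s(Z_i),s(z))}{\sum_{i=0}^nW_i\,\kappa(Z_i)}.\tag{3}$$
When $s(x,y)=y$ and $\kappa$ is a kernel weight, this is (1) computed on the enlarged sample, with its jump at the trial value randomized. Its calibration error is
$$\Delta_N=\sup_{0\le p\le1}\Big|\,\mathbb E\big[\kappa(\mathcal Z_{N+1})\big(\mathbf 1_{\{\Pi(\mathcal Z_{N+1})\le p\}}-p\big)\big]\Big|.\tag{4}$$
For $\kappa\equiv1$, this is the Kolmogorov distance between the law of $\Pi(\mathcal Z_{N+1})$ and the uniform law.

## 3. Assumptions and main results

We use the following assumptions, and write (T) for (T1) and (T2) together.

(T1) The sequences $(\mathcal T_j)$ and $(\mathcal Z_j)$ are independent.

(T2) The $\mathcal T_j$ are iid with df $G$.

(M1) $\mathcal Z_1,\dots,\mathcal Z_{N+1}$ are exchangeable.

(M2) $(\mathcal Z_j)$ is stationary.

(M3) $(\mathcal Z_j)$ is stationary and ergodic.

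Let $a_F$ be the left endpoint of the support of $F$, and put
$$\delta=G(a_F)\geq 0,\qquad \ell=1+\log\min(N+1,1/\delta).$$

**Remark 3.1** *Unlike those of [13], these assumptions bear on the sequence before truncation. No continuity, smoothness or support condition is imposed. Ties, $\delta=0$ and $n=0$ are all allowed.*

Our first result concerns exchangeable data. It allows arbitrary dependence among the truncation times.

**Proposition 3.1** *Under (T1) and (M1), $\Delta_N=0$.*

This property characterizes the weights. Call a *symmetric rule* any map that assigns a probability measure on $\{Z_0,\dots,Z_n\}$ to the two multisets $\{Z_0,\dots,Z_n\}$ and $\{T_1,\dots,T_n\}$.

**Proposition 3.2** *Suppose that a symmetric rule, used in (3) with $\kappa\equiv1$, gives $\Delta_N=0$ for all $N$, all scores and all iid models satisfying (T). Then it is the rule (2).*

The main result gives the rate under dependence.

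**Theorem 3.1** *Under (T) and (M2), for every $N$ and every integer $\tau\ge1$,*
$$\Delta_N\le\frac{44\,\tau\,\ell}{N+1}+2\beta(\tau+1).\tag{5}$$

**Remark 3.2** *The denominator is the sample size before truncation, although the estimator sees only $n$ records. Uniformly in $G$, $s$ and $\kappa$, the error is $O(\log^2N/N)$ under geometric mixing, and $O((\log N/N)^{a/(a+1)})$ if $\beta(\tau)=O(\tau^{-a})$. The support condition of [13] gives $\delta>0$, and then $\ell$ is bounded.*

**Remark 3.3** *The order $\tau/N$ cannot be improved. Take no truncation, $\kappa\equiv1$, $s(x,y)=y$, $L=N+1$ and $\tau=2k-1\le L/4$. Let $\mathcal Y_j=\min(\xi_j,\dots,\xi_{j+\tau})$ with $\xi_j$ iid uniform, so that $\beta(\tau+1)=0$. If $\xi_{L+\tau+1-i}$ is the smallest of $\xi_1,\dots,\xi_{L+\tau}$ and $i\le2k$, then $\Pi=Ui/L$. Hence*
$$\mathbb P(\Pi\le k/L)\ge\frac1{L+\tau}\sum_{i=1}^{2k}\min(1,k/i)\ge\frac{6k}{5L},$$
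*and $\Delta_N\ge(\tau+1)/(10L)$. We do not know whether the factor $\ell$ is needed.*

The last result requires no mixing rate.

**Theorem 3.2** *Under (T) and (M3), with $s$, $\kappa$ and the law of $(\mathcal Z_j)$ fixed,*
$$\lim_{N\to\infty}\ \sup_G\ \Delta_N=0,$$
*where the supremum is over all df's on $\mathbb R$.*

This covers every stationary strongly mixing sequence. We do not claim the rate (5) under strong mixing alone.

## 4. Applications to prediction

We centre the kernel at a random point, a device due to Hore and Barber [7]. Draw an independent $\xi$ with density $K$ and put $\tilde X=\mathcal X_{N+1}+h\xi$. This variable has density $v_h(x)=h^{-d}\,\mathbb EK\{(x-\mathcal X_{N+1})/h\}$. Let $\Pi_x$ be (3) with the weight $\kappa_x(x',y)=K\{(x-x')/h\}/\|K\|_\infty$. For $0\le p_1<p_2\le1$, set
$$\mathcal C=\{y:\ p_1<\Pi_{\tilde X}(\mathcal X_{N+1},y)\le p_2\}.$$

**Corollary 4.1** *Under (T1) and (M1), $\mathbb P(\mathcal Y_{N+1}\in\mathcal C\,|\,\tilde X)=p_2-p_1$ almost surely (a.s.). Under (T) and (M2), for every $\tau\ge1$,*
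$$\big|\mathbb P(\mathcal Y_{N+1}\in\mathcal C\,|\,\tilde X)-(p_2-p_1)\big|\le\frac{2\|K\|_\infty}{h^dv_h(\tilde X)}\Big\{\frac{44\tau\ell}{N+1}+2\beta(\tau+1)\Big\}\quad a.s.$$

For $d=1$, $\delta>0$ and geometric mixing, the bound is $O(\log N/(Nh))$ wherever $v_h$ stays away from zero. This is the square of the stochastic term in the estimation rate of [13], and there is no bias term.

The calibration changes (1) very little. Let $W_i^\circ$ be the weights $1/G_n(Y_i)$ normalized to sum to one, and put
$$v_n(x)=h^{-d}\sum_{i=1}^nW_i^\circ K\{(x-X_i)/h\},\qquad M(y)=\#\{1\le i\le n:T_i\le\min(y,Y_1,\dots,Y_n)\}.$$

**Proposition 4.1** *Let $s(x,y)=y$. Suppose that the $T_i$ are distinct, all $G_n(Y_i)>0$ and $v_n(x)>0$. Then, for all $(x',y)$,*
$$F_n(y-|x)-\varepsilon\le\Pi_x(x',y)\le F_n(y|x)+\varepsilon,\qquad\varepsilon=\frac{\|K\|_\infty}{\{M(y)+1\}h^dv_n(x)}.$$

If $\delta>0$ and $y\ge a_F$, then $M(y)\ge\#\{j\le N:\mathcal T_j\le a_F\}\sim\delta N$ under (T). Above $a_F$, and where $v_n$ is bounded below, $\mathcal C$ therefore lies between two quantile intervals of $F_n(\cdot|\tilde X)$ whose levels differ by $O(1/(Nh^d))$.

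The real change occurs at the bottom of the range. For $y<T_{(1)}$ we have $W_0=1$ and $\Pi=U$. The data cannot bound the mass of this half-line, and $\mathcal C$ contains it with probability $p_2-p_1$. Thus $\mathcal C$ need not be an interval. It may be intersected with any set known to contain $\mathcal Y_{N+1}$.

## 5. Proofs

A *configuration* $c$ is a finite family of records $(z_j,t_j)$, with $z_j=(x_j,y_j)$. Exactly one of them, the *target*, has $t_j=-\infty$. A record is *visible* if $t_j\le y_j$. We compute $t_{(l)}$, $\rho_l$, $w$ and $W$ by (2) from the visible records, and give the others weight 0. Put
$$r(u)=\#\{j:t_j\le u\le y_j\},\qquad S(u)=\sum_{j:\,y_j\ge u}W_j,\qquad \omega(u)=w(u)\mathbf 1_{\{r(u)>0\}},\qquad I=\int\omega\,dG.$$
Marks on $c$ carry over to these quantities.

Fix $p$. Let $z_*$ be the value of the target, write $\kappa_*=\kappa(z_*)$ and $\Pi=\Pi(z_*)$, and set
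$$A=\sum_jW_j\,\kappa(z_j)\{\chi(s(z_j),s(z_*))-p\}.$$
The coefficients of the $W_j$ lie in $[-p,1-p]$. Hence two configurations with the same target satisfy
$$|A-A'|\le\|W-W'\|:=\sum_j(W_j-W'_j)_+,\tag{6}$$
where a record absent from a configuration has weight 0 in it.

If $n+1$ records are visible, a *pairing* is an injection $\sigma$ of $\{1,\dots,n\}$ into these records such that $y_{\sigma(l)}\ge t_{(l)}$ for all $l$. It omits exactly one of them. The first lemma uses the classical sequential count of pairings [5, 6].

**Lemma 5.1** *The weight of a visible record is the proportion of pairings that omit it. In particular, the weights sum to one and the target has positive weight. Moreover $S=r\omega$, and $\omega$ is nonincreasing.*

**Proof.** Choose $\sigma(n),\sigma(n-1),\dots,\sigma(1)$ in this order. At step $l$, there are $n+1-\#\{j\text{ visible}:y_j<t_{(l)}\}$ eligible records, and $n-l$ of them are already used. This leaves $\rho_l$ choices, whatever the earlier ones were. The configuration itself provides a pairing that omits the target, so $\rho_l\ge1$. Uniform choices therefore produce a uniform pairing, and record $j$ is omitted with probability $w(y_j)$.

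After the steps with $t_{(l)}>u$, exactly $r(u)$ records with $y_j\ge u$ are unused. Each is finally omitted with probability $w(u)$, so $S=rw=r\omega$. It follows that $\omega=w\mathbf 1_{\{S>0\}}$, which is nonincreasing. ∎

Consequently, the events $\{\Pi\le p\}$ and $\{A\le0\}$ coincide when $\kappa_*>0$.

Call a random configuration *balanced* if $(t_j)$ is exchangeable conditionally on $(z_j)$. Let $\Sigma$ be the $\sigma$-field generated by $(z_j)$, the set of visible indices and $(t_{(l)})$. Then $W$, $r$, $S$, $\omega$ and $I$ are $\Sigma$-measurable.

**Lemma 5.2** *In a balanced configuration, the index $J$ of the target satisfies $\mathbb P(J=j|\Sigma)=W_j$. Let $\eta\ge0$ be a function of $\Sigma$ and of variables independent of $(c,U)$. Then*
$$\mathbb E[\kappa_*\mathbf 1_{\{A\le\eta\}}]\le p\,\mathbb E\kappa_*+\mathbb E\eta,\qquad \mathbb E[\kappa_*\mathbf 1_{\{|A|\le\eta\}}]\le2\,\mathbb E\eta.\tag{7}$$
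*The first bound is an equality when $\eta=0$.*

**Proof.** Condition on $\Sigma$ and on the times of the invisible records. By exchangeability, all arrangements of the remaining times that keep their records visible are equally likely. Each arrangement corresponds to the same number of pairings, and these omit its target. Lemma 5.1 gives the first assertion.

Put $\bar\kappa=\sum_jW_j\kappa(z_j)$. If $\bar\kappa>0$ and $J$ is drawn with probabilities $W_j\kappa(z_j)/\bar\kappa$, then $\Pi$ is the randomized probability integral transform of $s(z_J)$, so it is uniform. Thus, for bounded measurable $g$,
$$\mathbb E[\kappa_*g(\Pi)|\Sigma]=\bar\kappa\int_0^1g(v)\,dv.\tag{8}$$
This also holds if $\bar\kappa=0$. Since $A=\bar\kappa(\Pi-p)$, (7) follows after conditioning on the independent variables. ∎

A single new record can alter every weight. The next two lemmas control this effect in terms of truncation times alone.

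**Lemma 5.3** *Let $c'$ be obtained from $c$ by adding records with finite times $u_1,\dots,u_k$ and arbitrary values. Then*

*(a) $\|W-W'\|\le\sum_j\omega'(u_j)$;*

*(b) $\|W-W'\|\le\theta+\sum_j\omega(u_j)\mathbf 1_{\{S(u_j)>\theta\}}$ for every $\theta\ge0$.*

**Proof.** We may assume that the new records are visible. Suppose first that they share one time $u$, and rank them after the old times that are at most $u$. The $\rho_l$ of those old times do not change. The new ones are $r(u)+1,\dots,r(u)+k$, and the later ones do not decrease. Hence
$$w'=w\ \text{ and }\ r'=r\ \text{ on }(-\infty,u),\qquad w'\ge\frac{r(u)}{r(u)+k}\,w\ \text{ on }[u,\infty).\tag{9}$$
Records with $y_j<u$ keep their weights, so $S'(u)=S(u)$, and
$$\|W-W'\|\le\frac{kS(u)}{r(u)+k}=k\omega'(u)\le k\omega(u).\tag{10}$$

In general, add the records in groups of equal times. By (9), a group leaves $\omega$ unchanged to the left of its time. Adding the groups in increasing order and summing (10) gives (a).

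For (b), add them in decreasing order. The groups with $S(u_j)\le\theta$ come first. They change no weight to the left of the smallest of their times, so together they move $W$ by at most $\theta$. Apply (10) to each remaining group. ∎

**Lemma 5.4** *Let $D$ be a set of records of $c$, not containing the target, such that*
$$\#\{j\in D:t_j\le u\}\le\lambda G(u)\quad\text{for all }u.\tag{11}$$
*Let $c'$ be obtained by deleting $D$ and adding arbitrary records with finite times $u_1,\dots,u_k$. Then*
$$\|W-W'\|\le4\lambda I+3\sum_j\omega(u_j).$$

**Proof.** Since $\omega$ is nonincreasing, $\omega(u)G(u)\le I$. Its level sets are half-lines, so (11) gives $\sum_{j\in D}\omega(t_j)\le\lambda I$. Let $c^-$ be $c$ without $D$. By Lemma 5.3(a), $\|W-W^-\|\le\lambda I$.

Suppose that $S^-(u)>3\lambda I$. Then $S(u)\ge\frac23S^-(u)$, and
$$r(u)\omega(u)=S(u)>2\lambda I\ge2\lambda G(u)\omega(u).$$
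Thus $r(u)>2\lambda G(u)$, and (11) yields $r^-(u)\ge r(u)/2$. It follows that $\omega^-(u)=S^-(u)/r^-(u)\le3\omega(u)$.

Lemma 5.3(b), applied to $c^-$ with $\theta=3\lambda I$, now gives $\|W^--W'\|\le3\lambda I+3\sum_j\omega(u_j)$. The triangle inequality completes the proof. ∎

We shall use Daniels' inequality [4]: *if the $t_j$, $j\in D$, are at most $\tau$ iid variables with df $G$, then (11) fails with probability at most $\tau/\lambda$.* It extends from the uniform law to every $G$ by the quantile transform.

**Lemma 5.5** *Let $(z_1,\dots,z_L)$ be any random vector, let $t_1,\dots,t_L$ be iid with df $G$, and let $J$ be uniform on $\{1,\dots,L\}$, the three being independent. Suppose that $G(t_1)\ge\delta_0\ge0$ a.s. Replacing $t_J$ by $-\infty$ gives a balanced configuration, for which*
$$\mathbb EI\le\frac{1+\log\min(L,1/\delta_0)}{L}.$$

**Proof.** Exchangeability is clear. Condition on $(z_j)$ and let $m=\#\{j:y_j\ge u\}$. If $m=0$, then $\omega(u)=0$. Otherwise, given $y_J\ge u$, we have $r(u)=1+B$ with $B$ binomial of parameters $m-1$ and $G(u)$. Lemma 5.2 gives $S(u)=\mathbb P(y_J\ge u|\Sigma)$. Hence, for $G(u)>0$,
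$$\mathbb E\omega(u)=\mathbb E\,\frac{\mathbf 1_{\{y_J\ge u\}}}{r(u)}=\frac mL\,\mathbb E\frac1{1+B}=\frac{1-\{1-G(u)\}^m}{LG(u)}\le\frac1{LG(u)}.$$
Also $\omega\le1$, and $G(t_1)$ stochastically dominates a uniform variable. Therefore
$$\mathbb EI\le\frac1L\int_0^1\frac{dv}{\max(v,\delta_0,1/L)},$$
which is the stated bound. ∎

**Proof of Proposition 3.1** Give $\mathcal Z_{N+1}$ the time $-\infty$ and relabel the $N+1$ records by an independent uniform permutation. This leaves $\Pi$ unchanged. By (T1) and (M1), the relabelled values are independent of the relabelled times, which are exchangeable. Apply Lemma 5.2 with $\eta=0$. ∎

**Proof of Proposition 3.2** We use induction on $n$, the case $n=0$ being trivial. Fix an enlarged sample with $n+1$ records. Take $N=n$, and consider iid models supported by its values and its finite times.

For the given rule, $\mathbb E[\mathbf 1_{\{\Pi\le p\}}-p]$ is a polynomial in the two probability vectors, homogeneous in each. It vanishes identically, so all its coefficients vanish. Thus $\Pi$ is uniform conditionally on the multisets $\{\mathcal Z_j\}_{j\le N+1}$ and $\{\mathcal T_j\}_{j\le N}$ being those of the fixed sample. This conditional model satisfies (T1) and (M1).

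On the event that some record is truncated, the rule agrees with (2) by induction, and $\Pi$ is uniform by (8). Hence $\Pi$ is also uniform on the complementary event, which has positive probability.

Take $s=\mathbf 1_{\{\cdot\ne z\}}$ for a value $z$ of the sample. Let $a$ and $b$ be the masses given to $z$ by the rule and by (2). On the complementary event, Lemma 5.2 shows that $\Pi=Ua$ with probability $b$, and $\Pi=a+U(1-a)$ otherwise. Its mean is $(1+a-b)/2$, so $a=b$. ∎

**Proof of Theorem 3.1** Replacing $\mathcal T_j$ by $\max(\mathcal T_j,a_F)$ changes no comparison with a response, and hence no weight. We may therefore assume that $G(\mathcal T_j)\ge\delta$. Put $L=N+1$.

We start from the exchange of blocks used by Barber and Pananjady [1]. Let $J$ be uniform on $\{1,\dots,L\}$. Given $J=k$, put $e=\min(\tau,L-k)$. There exist two copies $Z'$ and $Z''$ of $(\mathcal Z_1,\dots,\mathcal Z_L)$ for which
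$$(Z'_1,\dots,Z'_k;\ Z'_{k+e+1},\dots,Z'_L)=(Z''_{L-k+1},\dots,Z''_L;\ Z''_1,\dots,Z''_{L-k-e})\tag{12}$$
fails with probability at most $2\beta(\tau+1)$. Indeed, corresponding blocks have the same law by stationarity. If the second block is nonempty, both joint laws are within $\beta(\tau+1)$ of the same product law, and we take a maximal coupling. Each of $Z'$ and $Z''$ is independent of $J$.

Let $t_1,\dots,t_L,u_1,\dots,u_\tau$ be iid with df $G$ and independent of all this. Put $D=\{k+1,\dots,k+e\}$. We define three configurations with the same target.

- $c$ consists of the records $(Z'_j,t_j)$, with $t_J$ replaced by $-\infty$.
- $c'$ is obtained from $c$ by replacing the records in $D$ by $(Z'_{k+l},u_l)$, $1\le l\le e$.
- $c''$ is obtained by replacing them instead by $(Z''_{L-k-e+l},u_l)$, $1\le l\le e$.

Both $c$ and $c'$ have the law described in Lemma 5.5. In particular, $\mathbb E[\kappa_*(\mathbf 1_{\{A'\le0\}}-p)]=0$. When (12) holds, $c''$ is a relabelling of the configuration with values $Z''$, iid times and target $Z''_L$. The latter has the law of the actual enlarged sample. So the expectation in (4) is at most
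$$2\beta(\tau+1)+\mathbb E[\kappa_*\mathbf 1_B]$$
in absolute value, where $B$ is the event that exactly one of $A'$ and $A''$ is nonpositive.

We bound the last term by means of $c$. Let $\mathcal E$ be the event (11) with $\lambda=2\tau$. Given $J$, it has probability at least $1/2$. It depends only on the $t_j$, $j\in D$, which occur in neither $c'$ nor $c''$. Hence
$$\mathbb E[\kappa_*\mathbf 1_B]\le2\,\mathbb E[\kappa_*\mathbf 1_{B\cap\mathcal E}].$$
On $\mathcal E$, (6) and Lemma 5.4 show that both $|A'-A|$ and $|A''-A|$ are at most
$$\eta=8\tau I+3\sum_{l=1}^\tau\omega(u_l).$$
On $B\cap\mathcal E$ this forces $|A|\le\eta$. Now $\eta$ depends only on the $\sigma$-field $\Sigma$ of $c$ and on the $u_l$, which are independent of $(c,U)$. By (7) and Lemma 5.5,
$$\mathbb E[\kappa_*\mathbf 1_B]\le4\,\mathbb E\eta=44\tau\,\mathbb EI\le\frac{44\tau\ell}{L}.$$
This proves (5). ∎

**Proof of Theorem 3.2** Fix $\varepsilon$ with $1/\varepsilon$ a positive integer, and an integer $\tau\le N$. Put $b_N=(1+\log N)/N$. Let $c_z$ consist of the records $(\mathcal Z_j,\mathcal T_j)$, $j\le N$, and a target $z$. Write $A(z)$ and $I(z)$ for its quantities. Let $\nu$ and $\nu'$ be the empirical measures of $\mathcal Z_{N+1},\dots,\mathcal Z_{N+\tau}$ and of $\mathcal Z_1,\dots,\mathcal Z_N$.

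A *box* is the inverse image of a product of three intervals under $z\mapsto(y,\kappa(z),s(z))$. Set
$$\gamma=\sup_{B\text{ box}}\max\big\{|\nu(B)-\nu'(B)|,\ |\nu(\kappa\mathbf 1_B)-\nu'(\kappa\mathbf 1_B)|\big\}.$$
Both classes of functions have finite $L^1$ bracketing numbers, so the ergodic theorem holds uniformly over them. Thus $\lim_{\tau\to\infty}\limsup_{N\to\infty}\mathbb E\gamma=0$. Note that $\gamma$ involves neither $G$ nor $p$.

*Step 1: a target drawn from $\nu'$.* Let $J$ be uniform on $\{1,\dots,N\}$. Then $c_{\mathcal Z_J}$ is a configuration $\tilde c$ as in Lemma 5.5, with the extra record $(\mathcal Z_J,\mathcal T_J)$. The time $\mathcal T_J$ is independent of $(\tilde c,U)$.

By Lemma 5.3(b), the extra record moves the weights by at most $\eta=\tilde\omega(\mathcal T_J)$, and $\mathbb E\eta\le b_N$. From $S\le\tilde S+\eta$ and $r\ge\tilde r$ we get $\omega\le\tilde\omega+\eta$. Together with (7), this gives
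$$\mathbb E\,\nu'(\kappa\mathbf 1_{\{A\le3\varepsilon\}})\le p\,\mathbb E\kappa(\mathcal Z_1)+3\varepsilon+b_N,\qquad\mathbb E\,\nu'(I)\le2b_N.\tag{13}$$

*Step 2: from $\nu'$ to $\nu$.* When the response $y$ of the target increases, no $\rho_l$ and no $r(u)$ decreases. Hence $I(z)$ and all weights other than the target weight $W_0$ are nondecreasing functions of $y$. If two targets are given the same label, the distance between the two weight vectors is therefore the difference between their values of $W_0$.

Divide the $y$-axis into at most $1/\varepsilon$ intervals on which the monotone function $W_0$ varies by at most $\varepsilon$. Divide the range of $\kappa$ into $1/\varepsilon$ intervals of length $\varepsilon$. This gives at most $\varepsilon^{-2}$ cells. If $z$ and $z'$ lie in one cell and $s(z')\le s(z)$, then $A(z')\le A(z)+2\varepsilon$, because $\chi$ is nondecreasing in its second argument.

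Within each cell, there is thus a box that contains $\{A\le\varepsilon\}$ and is contained in $\{A\le3\varepsilon\}$. For $\theta>0$, the set $\{I>\theta\}$ is itself a box. Hence
$$\nu(\kappa\mathbf 1_{\{A\le\varepsilon\}})\le\nu'(\kappa\mathbf 1_{\{A\le3\varepsilon\}})+\varepsilon^{-2}\gamma,\qquad\nu\{I>\theta\}\le\nu'(I)/\theta+\gamma.\tag{14}$$

*Step 3: the actual target.* For $1\le j\le\tau$, consider the records $j,\dots,N+j-1$ with target $\mathcal Z_{N+j}$. By stationarity, this configuration has the law of the actual enlarged sample. It arises from $c_{\mathcal Z_{N+j}}$ by deleting $j-1$ records and adding $j-1$ records whose times $u_l$ are independent of $c_{\mathcal Z_{N+j}}$.

Take $\lambda=\tau/\varepsilon$. By the inequalities of Daniels and Markov, both (11) and $\sum_l\omega(u_l)\le\lambda I$ hold outside an event of probability at most $2\varepsilon$. Lemma 5.4 then bounds the change in $A$ by $7\lambda I(\mathcal Z_{N+j})$.

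Put $\theta=\varepsilon/(7\lambda)$, average over $j$, and use (13) and (14):
$$\begin{aligned}\mathbb E\big[\kappa(\mathcal Z_{N+1})\mathbf 1_{\{A(\mathcal Z_{N+1})\le0\}}\big]&\le\mathbb E\,\nu(\kappa\mathbf 1_{\{A\le\varepsilon\}})+\mathbb E\,\nu\{I>\theta\}+2\varepsilon\\&\le p\,\mathbb E\kappa(\mathcal Z_1)+5\varepsilon+(1+\varepsilon^{-2})\mathbb E\gamma+(1+14\tau\varepsilon^{-2})b_N.\end{aligned}$$
Let $N\to\infty$, then $\tau\to\infty$, then $\varepsilon\to0$. This gives the upper bound, uniformly in $G$ and $p$. Replacing $(s,U,p)$ by $(-s,1-U,1-p)$ turns $A$ into $-A$ and gives the lower bound. ∎

**Proof of Corollary 4.1** Given the two sequences and $U$, the density of $\tilde X$ at $x$ is $h^{-d}\|K\|_\infty\kappa_x(\mathcal Z_{N+1})$. Bayes' formula gives
$$\mathbb P\big(\Pi_{\tilde X}(\mathcal Z_{N+1})\le p\,\big|\,\tilde X=x\big)-p=\frac{\|K\|_\infty}{h^dv_h(x)}\,\mathbb E\big[\kappa_x(\mathcal Z_{N+1})(\mathbf 1_{\{\Pi_x(\mathcal Z_{N+1})\le p\}}-p)\big].$$
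Apply Proposition 3.1 or Theorem 3.1 at $p_1$ and $p_2$. ∎

**Proof of Proposition 4.1** If $M(y)=0$, then $\varepsilon\ge1$ and there is nothing to prove. Otherwise, let $c$ be the observed sample with $T_{(1)}$ replaced by $-\infty$. For this configuration,
$$w(Y_i)G_n(Y_i)=\prod_{l\ge2}\Big(1-\frac1{nC_n(T_{(l)})}\Big)$$
does not depend on $i$, so its weights are $W^\circ$.

Form $c'$ by adding the value $(x',y)$ with time $u=\min(y,Y_1,\dots,Y_n)$. Neither $u$ nor $T_{(1)}$ exceeds any response. By Lemma 5.1, $c'$ therefore has the weights $W$ of (2). Lemma 5.3(a) gives
$$\|W^\circ-W\|\le\omega'(u)=\frac1{M(y)+1}.$$
The numbers $f_i=\kappa_x(Z_i)\{\chi(Y_i,y)-\Pi_x(x',y)\}$ lie in an interval of length one, and $\sum_iW_if_i=0$. Hence $|\sum_iW_i^\circ f_i|\le1/\{M(y)+1\}$. Divide by $\sum_iW_i^\circ\kappa_x(Z_i)=h^dv_n(x)/\|K\|_\infty$ and use $\mathbf 1_{\{Y_i<y\}}\le\chi(Y_i,y)\le\mathbf 1_{\{Y_i\le y\}}$. ∎
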